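# Tight Integrality Gaps for Two Generalized Assignment Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much profit can be obtained by rounding the configuration LP of the Max-Profit Generalized Assignment Problem (GAP). In *GAP with color constraints* there are $m$ bins, every item has a color, and a bin may hold items of at most $K$ colors, where $K$ is a constant. For fixed profits, Beniaminy showed how to keep a fraction $1-1/e+1/(32m^2)$ of the LP value. The best bound we know of is $1-(1-1/m)^m=1-1/e+\Theta(1/m)$. Our main result is that, for every fixed $K$, the integrality gap is
$$1-\frac1e+\frac{1+o(1)}{e\sqrt m}\qquad(m\to\infty).$$
We give an example with unit sizes and unit profits on which no rounding does better, and a randomized polynomial-time rounding that attains this bound in expectation for fixed profits and arbitrary sizes. We also show that the integrality gap for *Multiple Knapsack with Assignment Restrictions* with two item sizes, one dividing the other, is exactly $4/5$.

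## 1 Introduction

Many scheduling and storage problems ask for a most profitable assignment of items to bins of limited capacity. A standard method for such problems solves a linear program whose variables are the possible contents of the bins, and then rounds its solution. The limit of this method is measured as follows.

**Definition 1.1** *Let* opt *be the optimal profit of an instance, and let* lp *be the optimal value of its linear relaxation. The* **integrality gap** *of a class of instances is the infimum of* opt/lp *over the class.*

Beniaminy's thesis [4] used this method to obtain the ratio $1-1/e$. We determine how far the method can be taken for two problems considered there. In each case an example gives the limit, and a rounding algorithm reaches it.

Section 2 defines the problems and reviews earlier results. Section 3 gives the example for color constraints. Section 4 gives the matching algorithm, which is the main technical part of this work. Section 5 treats two item sizes.

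## 2 Problems Considered in this Work

### 2.1 GAP and color constraints

**Generalized Assignment Problem (GAP):**
*Instance:* Bins $J$ with capacities $c(j)>0$, where $|J|=m$, and items $I$. Placing item $i$ in bin $j$ uses size $\ell(i,j)\ge0$ and earns profit $p(i,j)\ge0$.
*Objective:* Place each item in at most one bin, respecting the capacities, so as to maximize the total profit.

In **Fixed-Profit GAP** we have $p(i,j)=p(i)$ for all $j$. Under **color constraints**, each item $i$ has a color $a(i)$, and each bin may contain at most $K$ distinct colors. As in [4], $K\ge1$ is a constant, while the total number of colors is unrestricted.

### 2.2 Multiple Knapsack with Assignment Restrictions (MKAR)

MKAR is the case of Fixed-Profit GAP in which item $i$ has a single size $\ell(i)$ and a set of bins in which it is allowed. Its version with color constraints is called MKARCC.

### 2.3 The configuration LP

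Let $\Pi$ consist of the pairs $(S,j)$ such that the item set $S$ is feasible for bin $j$, including the color constraint if there is one. Write $p(S,j)=\sum_{i\in S}p(i,j)$, or $p(S)$ when profits are fixed. All integrality gaps in this work refer to the program

$$\begin{array}{lll}
\max & \sum_{(S,j)\in\Pi}p(S,j)\,y_{(S,j)}\\
\text{s.t.} & \sum_{(S,j)\in\Pi,\ i\in S}y_{(S,j)}\le1 & \forall i\in I\\
& \sum_{S:(S,j)\in\Pi}y_{(S,j)}=1 & \forall j\in J\\
& y\ge0.
\end{array}\tag{1}$$

The empty set is feasible, so writing the bin constraints as equalities loses nothing. A solution gives each bin $j$ a probability distribution $y_j$ on sets.

### 2.4 Previous work

Beniaminy [4] rounded the bins independently and obtained the fraction $1-1/e+1/(32m^2)$ for Fixed-Profit GAP, also with color constraints. Fleischer, Goemans, Mirrokni and Sviridenko [9] treated bin-dependent profits and general packing constraints. Both analyses yield
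$$1-(1-1/m)^m=1-1/e+(1+o(1))/(2em).$$
For general packing constraints this is tight: take $\{1,\dots,m\}^m$ as the items, and let bin $j$ hold any set of items that agree in coordinate $j$.

Without colors, Feige and Vondrák [8] improved $1-1/e$ by a small constant. With colors, a constant improvement is NP-hard. Indeed, MKARCC with $K=1$ and large capacities is welfare maximization with coverage valuations, whose hardness was proved by Khot, Lipton, Markakis and Mehta [11]. These results leave open how the integrality gap with colors depends on $m$.

For GAP, a gap example of $4/5$ appears in [8]. It is NP-hard to beat $10/11$ by a constant [7], and the same holds for $129/145$ under the Unique Games Conjecture [12].

MKAR is APX-hard already with sizes 1 and 3 [4]. Aerts, Korst and Spieksma [1] gave $2/3$-approximations for special cases with sizes 1 and 2 and capacities 2. The $0.828$-approximation of Ageev and Sviridenko [2] covers the case where each large item is allowed in only one bin, and a bin without its large item can hold all its small items.

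### 2.5 This work: Tight bounds for color constraints and for MKAR

Theorems 3.1 and 4.1 show that, for every fixed $K$, both MKARCC and Fixed-Profit GAP with color constraints have integrality gap $1-1/e+(1+o(1))/(e\sqrt m)$. Corollary 4.6 gives the same gap for bin-dependent profits.

Theorem 5.1 shows that, for every integer $b\ge2$, MKAR with sizes in $\{1,b\}$ has integrality gap exactly $4/5$. Here capacities, profits and assignment restrictions are arbitrary.

## 3 An Example with Color Constraints

**Theorem 3.1** *For every fixed $K$ and all large $m$, there is an MKARCC instance with $m$ bins of equal capacity and $O(m^3\log m)$ items of unit size and unit profit, such that*
$$\frac{\rm opt}{\rm lp}\le1-\frac1e+\frac1{e\sqrt m}+O\!\left(\frac1m\right).$$

**Proof:** Let $r=\lceil\sqrt m\rceil$ and $n=\lceil Km^3\ln(Kr)\rceil$. There are $Kr$ colors, and each bin has capacity $n$. Create $n$ items independently. Each gets a uniformly random color and a uniformly random set of $r$ allowed bins.

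Split the colors into $r$ blocks of $K$ colors. For each bin and each block, give weight $1/r$ to the set of all allowed items with colors in that block. Every item receives total weight 1, so ${\rm lp}=n$.

Now fix a choice of $K$ colors for each bin, and let $m_a$ be the number of bins that chose color $a$. The average of the numbers $m_a$ is $m/r$. A random item of color $a$ is allowed in none of these $m_a$ bins with probability $\psi(m_a)$, where
$$\psi(z)=\prod_{t=0}^{r-1}\max\Big\{0,\,1-\frac z{m-t}\Big\}.$$
The function $\psi$ is convex, being a product of non-negative, non-increasing convex functions. Hence a random item cannot be packed with probability at least $\psi(m/r)$. Moreover,
$$\ln\psi(m/r)=-\sum_{t=0}^{r-1}\Big(\frac1r+\frac t{rm}+\frac1{2r^2}+O(m^{-3/2})\Big)=-1-\frac1{\sqrt m}+O\!\left(\frac1m\right).$$

By Hoeffding's inequality, the fraction of packable items exceeds $1-\psi(m/r)+1/m$ with probability at most $e^{-2n/m^2}\le(Kr)^{-2Km}$. There are at most $(Kr)^{Km}$ choices of colors. So for some instance no choice exceeds this fraction. $\square$

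## 4 A Matching Algorithm for Fixed-Profit GAP with Color Constraints

We now show that the example of Section 3 is asymptotically the worst one, even when sizes depend on the bins.

**Theorem 4.1** *For every $K$ and $\varepsilon>0$ there are a number $m_0$ and a randomized polynomial-time algorithm with the following property. Given an instance of Fixed-Profit GAP with color constraints and $m\ge m_0$ bins, and the non-zero entries of a solution to (1) of value $\nu$, it returns a feasible assignment of expected profit at least*
$$\Big(1-\frac1e+\frac{1-\varepsilon}{e\sqrt m}\Big)\nu.$$

A solution of value at least $(1-1/m)\,{\rm lp}$ can be found in polynomial time [4, Section 4]. Thus the theorem also gives an approximation algorithm with a ratio of this form.

In each rounding below, every bin chooses a feasible set, and an item chosen several times is kept in one bin. We consider only pairs in the support of $y$. Put
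$$x_{ij}=\Pr_{S\sim y_j}[i\in S],\qquad x_i=\sum_jx_{ij},\qquad\sigma_i=\sum_jx_{ij}^2,\qquad u_i=\prod_j(1-x_{ij}).$$
Then $\nu=\sum_ip(i)x_i$, and independent rounding misses item $i$ with probability $u_i$.

**Lemma 4.2** *We have $u_i\le e^{-x_i-\sigma_i/2}$ and*
$$1-u_i\ge(1-1/e)x_i+\big(x_i(1-x_i)+\sigma_i\big)/11.$$

**Proof:** The first bound follows from $\ln(1-z)\le-z-z^2/2$. Since $x_i,\sigma_i\le1$, it gives $u_i\le e^{-x_i}-\sigma_i/(4e)$. On $[0,1]$ the second derivative of $1-e^{-z}$ is at most $-1/e$, so $1-e^{-z}\ge(1-1/e)z+z(1-z)/(2e)$. $\square$

Attach to every pair $(S,j)$ a *palette* $C(S,j)$, which is a set of at most $K$ colors containing the colors of $S$. When we later delete items from $S$, the pair keeps its identity and its palette. Let $q_{ja}=\Pr_{S\sim y_j}[a\in C(S,j)]$, so that $x_{ij}\le q_{j,a(i)}$. Define the *defect* of an item, and of the solution, by
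$$d_i=\sum_{j:\,x_{ij}>0}x_{ij}\Big(1-\frac{x_{ij}}{q_{j,a(i)}}\Big),\qquad D=\sum_ip(i)d_i.$$

The defect is zero when a bin takes the same items of a color whenever it uses that color, as in Section 3. We give one rounding for small defect and another for large defect.

### 4.1 Small defect: balancing the colors

Independent rounding gives some colors too many bins and others too few. We reserve a small fraction of the bins to correct this imbalance.

**Proposition 4.3** *Fix $K$ and $\varepsilon\le1/6$ with $1/\varepsilon$ a positive integer. For all large $m$, a randomized polynomial-time rounding packs each item $i$ with probability at least*
$$\Big(1-\frac1e+\frac{1-6\varepsilon}{e\sqrt m}\Big)x_i-\frac{d_i}{\sqrt m}.$$

**Proof:** In this proof, constants in $O(\cdot)$ depend only on $K$ and $\varepsilon$. For functions on pairs put $\langle f,g\rangle=\sum_\pi y_\pi f(\pi)g(\pi)$ and $\|f\|^2=\langle f,f\rangle$. Call a function *centered* if its mean under every $y_j$ is zero.

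*The quantities to be balanced.* For each color $a$ and each $r=1,\dots,3/\varepsilon$, let
$$\tau_r=\frac{r\varepsilon}{\sqrt m},\qquad J_{ar}=\{j:\tau_{r-1}<q_{ja}\le\tau_r\},\qquad M_{ar}=|J_{ar}|+\varepsilon^2m,$$
where $\tau_0=0$. Note that $\sum_rM_{ar}\le(1+3\varepsilon)m$. Define the centered functions
$$\phi_{ar}(S,j)=\frac{\mathbf 1[j\in J_{ar}]\,\big(\mathbf 1[a\in C(S,j)]-q_{ja}\big)}{\sqrt{\tau_rM_{ar}}}.$$
For a fixed color $a$, these functions have disjoint supports and norm at most 1. For a fixed pair $\pi$, the vector $\phi(\pi)=(\phi_{ar}(\pi))_{a,r}$ has squared Euclidean length at most $2K/(\varepsilon^3\sqrt m)$, because $\sum_aq_{ja}\le K$.

Let $G$ be the Gram matrix of all the functions $\phi_{ar}$, and define
$$\kappa(\pi,\pi')=\phi(\pi)^{\mathsf T}(G+\varepsilon\,{\rm Id})^{-1}\phi(\pi'),\qquad(Hf)(\pi)=\langle\kappa(\pi,\cdot),f\rangle.$$
The operator $H$ is self-adjoint. Its non-zero eigenvalues have the form $\mu/(\mu+\varepsilon)$, where $\mu$ is an eigenvalue of $G$, so they lie in $[0,1]$. Each function $\kappa(\pi,\cdot)$ is centered, and
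$$|\kappa(\pi,\pi')|=O(m^{-1/2}),\qquad\|\kappa(\pi,\cdot)\|^2\le\kappa(\pi,\pi)=O(m^{-1/2}).\tag{2}$$

*The rounding.*

1. Put each bin in a set $L$ independently with probability $\varepsilon$.
2. Each bin $k\notin L$ independently chooses $T_k\sim y_k$.
3. Let $v(\pi)=-\varepsilon^{-1}\sum_{k\notin L}\kappa(\pi,(T_k,k))$. Let $\hat v$ be $v$ truncated to $[-1/2,1/2]$, and let $\bar v_j$ be the mean of $\hat v$ under $y_j$.
4. Each bin $j\in L$ independently chooses $S$ with probability $y_{(S,j)}(1+\hat v(S,j)-\bar v_j)$.

*The probability of missing an item.* Fix $i$. If some $x_{ij}$ equals 1, then $i$ is always packed. Otherwise define
$$g(S,j)=\frac{\mathbf 1[i\in S]-x_{ij}}{1-x_{ij}},\qquad\gamma=\langle g,Hg\rangle\ge0.$$
Write $g^j$ and $g^L$ for $g$ set to zero outside bin $j$ and outside $L$, respectively. We have $\sum_Sy_{(S,j)}|g(S,j)|=2x_{ij}$. Hence (2) gives
$$0\le\sum_j\langle g^j,Hg^j\rangle=O(\sigma_i/\sqrt m).\tag{3}$$

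A bin $j\in L$ misses $i$ with probability $(1-x_{ij})(1-\langle g^j,\hat v\rangle)$. Let $E^*$ denote expectation when $L$ is drawn as in Step 1 and each $T_k$ is conditioned on $i\notin T_k$. Under this conditioning, $T_k$ has density $1-g$ with respect to $y_k$. With $\hat t=\langle g^L,\hat v\rangle\in[-1,1]$ we get
$$\Pr[i\text{ is missed}]=u_i\,E^*\prod_{j\in L}\big(1-\langle g^j,\hat v\rangle\big)\le u_i\,E^*e^{-\hat t}.\tag{4}$$

We use the following estimates. Let $h$ be centered with $|h|\le A$, fix $L$, and put $X=\sum_{k\notin L}h(T_k,k)$. The summands are independent, and the density formula gives
$$E^*X=-\langle h,g-g^L\rangle,\qquad|E^*X|\le2A,\qquad{\rm Var}^*X\le\|h\|^2+2A^2.\tag{5}$$
Expanding the fourth moment then gives $E^*X^4=O(\|h\|^4+A^4)$.

By (2), it follows that $E^*v(\pi)^4=O(1/m)$ for every $\pi$. Put $t=\langle g^L,v\rangle$. Since $|v-\hat v|\le\min\{8v^4,2v^2\}$, the Minkowski and Cauchy–Schwarz inequalities yield
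$$E^*|t-\hat t|=O(x_i/m),\qquad E^*|t^2-\hat t^2|=O(x_im^{-3/4}),\qquad E^*|\hat t|^3=O(x_im^{-3/4}).$$
As $e^{-z}\le1-z+z^2/2+|z|^3$ on $[-1,1]$, we obtain
$$E^*e^{-\hat t}\le1-E^*t+\tfrac12E^*t^2+O(x_im^{-3/4}).$$

Now $t=-X$ for $h=Hg^L/\varepsilon$, and $|h|=O(x_i/\sqrt m)$. Apply (5), average over $L$, and use (3) and $\|Hf\|^2\le\langle f,Hf\rangle$. This gives
$$E^*t=(1-\varepsilon)\sum_{j\ne k}\langle Hg^j,g^k\rangle\ge(1-\varepsilon)\gamma-O(\sigma_i/\sqrt m),$$
$$E^*t^2\le\varepsilon^{-2}E\langle g^L,Hg^L\rangle+O(x_i/m)\le\gamma+O(\sigma_i/\sqrt m+x_i/m).$$
Substituting in (4),
$$\Pr[i\text{ is missed}]\le u_i\big(1-(\tfrac12-\varepsilon)\gamma\big)+O(\sigma_i/\sqrt m+x_im^{-3/4}).\tag{6}$$

Suppose that $x_i\le1-m^{-1/4}$ or $\sigma_i\ge m^{-1/4}$. Then Lemma 4.2 gives $1-u_i\ge(1-1/e+m^{-1/4}/11)x_i$. The error term in (6) is $O(x_i/\sqrt m)$, so the proposition holds for $i$. We may therefore assume $x_i>1-m^{-1/4}$ and $\sigma_i<m^{-1/4}$. Then (6) gives
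$$\Pr[i\text{ is missed}]\le e^{-x_i}\exp\big(-(\tfrac12-\varepsilon)(\sigma_i+\gamma)\big)+O(m^{-3/4}).\tag{7}$$

*The quantities $\sigma_i$ and $\gamma$ cannot both be small.* Let $a=a(i)$, $s_r=\sum_{j\in J_{ar}}x_{ij}$ and $s=\sum_rs_r$. For $x_{ij}>0$ we have
$$x_{ij}^2\ge x_{ij}\min\{q_{ja},3/\sqrt m\}\cdot\frac{x_{ij}}{q_{ja}}.$$
Summing over $j$ and using the definition of $d_i$,
$$\sigma_i\ge\sum_rs_r\tau_r+\frac{3(x_i-s)-\varepsilon-3d_i}{\sqrt m}.\tag{8}$$

Let $z$ be the vector of inner products of $g$ with all the functions $\phi_{a'r}$. Then
$$\gamma=z^{\mathsf T}(G+\varepsilon\,{\rm Id})^{-1}z=\max_\xi\big(2\xi^{\mathsf T}z-\xi^{\mathsf T}(G+\varepsilon\,{\rm Id})\xi\big).$$
Take $\xi=z/(1+\varepsilon)$ on the coordinates of color $a$, and $\xi=0$ elsewhere. The corresponding block of $G$ is diagonal with entries at most 1, so $\gamma\ge\sum_rz_{ar}^2/(1+\varepsilon)$. Also,
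$$z_{ar}\sqrt{\tau_rM_{ar}}=\sum_{j\in J_{ar}}\frac{x_{ij}(1-q_{ja})}{1-x_{ij}}\ge\Big(1-\frac3{\sqrt m}\Big)s_r.$$
Thus $\gamma\ge(1-\varepsilon)\sum_rs_r^2/(\tau_rM_{ar})$ for large $m$. By the AM–GM and Hölder inequalities,
$$\sum_rs_r\tau_r+\gamma\ge2(1-\varepsilon)\sum_r\frac{s_r^{3/2}}{\sqrt{M_{ar}}}\ge\frac{2(1-\varepsilon)s^{3/2}}{\sqrt{(1+3\varepsilon)m}}\ge\frac{2s^{3/2}-5\varepsilon}{\sqrt m}.$$

Combine this with (8) and with $2s^{3/2}+3(1-s)\ge2$. For large $m$ we get
$$\sqrt m\,(\sigma_i+\gamma)\ge\max\{0,\,2-7\varepsilon-3d_i\}.$$
By (7), item $i$ is packed with probability at least
$$\Big(1-\frac1e\Big)x_i+\frac{1-5.5\varepsilon-1.5d_i}{e\sqrt m}-O(m^{-3/4}),$$
which proves the proposition. $\square$

### 4.2 Large defect: exchanging items

An item taken by another bin leaves free space, which can be filled from a second sampled set. This idea is due to Feige and Vondrák [8]. Here the added items must have a color that is already in the palette, and the defect measures how many such items are available.

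Number the bins $1,\dots,m$ and draw $T_j\sim y_j$ independently. For a given bin $j$, put
$$Z=I\setminus(T_1\cup\dots\cup T_{j-1}),\qquad w_i=p(i)\prod_{k>j}(1-x_{ik}),\qquad W(A)=\sum_{i\in A\cap Z}w_i.$$

A *rule* specifies the following for each bin $j$. The bin draws a set $Y_j$ using fresh randomness, with $\Pr[i\in Y_j]\le2x_{ij}$ for all $i$. It then looks at $Z$ and selects a feasible set $R_j\subseteq Y_j$. The *gain* of the rule is $\Delta=\sum_j\Delta_j$, where $\Delta_j=E\,W(R_j)-E\,W(T_j)$.

**Lemma 4.4** *Compute all the sets $T_j$ and $R_j$. Let each bin independently take $R_j$ with probability $\theta$, and $T_j$ otherwise. The expected profit is at least $(1-1/e)\nu+\theta\Delta-14\theta^2\nu$.*

**Proof:** Let $L$ be the set of bins that take $R_j$, and fix an item $i$. Let $X_L$ indicate that $i$ is packed. Define $X_\emptyset$ and $X_{\{j\}}$ in the same way, with $L$ replaced by $\emptyset$ and $\{j\}$. Let $N$ count the bins $j\in L$ with $i\in T_j\cup Y_j$. Then
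$$X_L\ge X_\emptyset+\sum_{j\in L}(X_{\{j\}}-X_\emptyset)-\tfrac32N(N-1).$$
Indeed, equality holds for $N\le1$, and $N+1\le\frac32N(N-1)$ for $N\ge2$.

The events counted by $N$ are independent, so $E[N(N-1)]\le(3\theta x_i)^2\le9\theta^2x_i$. Multiply by $p(i)$, sum over $i$, and take expectations. The first term contributes at least $(1-1/e)\nu$, and the second contributes $\theta\Delta$. $\square$

**Proposition 4.5** *For every $\lambda\in(0,1]$ there is a randomized polynomial-time rounding with the following property. If its expected profit is at most $(1-1/e+\lambda)\nu$, then $D=O(K\lambda^{1/40})\nu$, where the hidden constant is absolute.*

**Proof:** Put $\delta=\lambda^{1/4}$ and $\eta=\delta^{1/10}$. Since $D\le\nu$, we may assume $\delta\le1/2$. The algorithm returns the best of independent rounding and the three applications of Lemma 4.4 described below. Suppose its expected profit is at most $(1-1/e+\lambda)\nu$.

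We will delete items from some sets. The symbols $\nu$ and $D$ keep their original values, while all other quantities refer to the current solution. If the current value is $(1-O(\theta^2))\nu$ and $\lambda\le\theta^2$, then any rule that we run with parameter $\theta$ satisfies
$$\Delta\le O(\theta)\nu,\tag{9}$$
by Lemma 4.4.

*Removing exceptional items.* By Lemma 4.2, $\sum_ip(i)(x_i(1-x_i)+\sigma_i)\le11\lambda\nu$. Delete every item that has $x_i<1/2$ or some $x_{ij}>\delta$. This loses value $O(\delta^2)\nu$. The remaining items satisfy
$$\sum_ip(i)\le2\nu,\qquad x_{ij}\le\delta,\qquad\prod_k(1-x_{ik})\ge\tfrac14.$$
In particular, $p(A)/4\le E\,W(A)\le p(A)$ for every fixed set $A$ of remaining items. Further deletions preserve these facts.

*Removing exceptional sets.* Fix the numbers $B_j=8E_{S\sim y_j}p(S)$, and order the bins so that $B_1\le\dots\le B_m$. Note that $\sum_jB_j\le8\nu$.

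**Rule 1** draws $S,S'\sim y_j$ independently and selects the one with larger $W$. Writing $z_+=\max\{z,0\}$, Jensen's inequality gives
$$\Delta_j=E\big(W(S)-W(S')\big)_+\ge E\big(p(S)/4-B_j/8\big)_+\ge\tfrac18E\big[p(S)\mathbf 1[p(S)>B_j]\big].$$
Run this rule with $\theta=\delta$. By (9), the sets with $p(S)>B_j$ carry value $O(\delta)\nu$. Delete all items from these sets.

The current value is now $(1-O(\delta))\nu$. The function $x(1-x/q)$ is 1-Lipschitz on $[0,q]$, so the current defect $D'$ is at least $D-O(\delta)\nu$.

*The quantities $W(A)$ are concentrated.* Run Rule 1 on the new solution with $\theta=\sqrt\delta$. Its gains satisfy $\sum_j\Delta_j=O(\sqrt\delta)\nu$. Since $0\le W(S)\le B_j$,
$$E_Z{\rm Var}_S\,W(S)=\tfrac12E\big(W(S)-W(S')\big)^2\le B_j\Delta_j.$$

Let $\overline W=E_SW(S)$, which is a function of $T_1,\dots,T_{j-1}$. We use the Efron–Stein inequality [5] in this form: a function $F$ of independent variables satisfies ${\rm Var}\,F\le\sum_kE(F-F_k)^2$ whenever $F_k$ does not depend on variable $k$.

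Emptying $T_k$ changes $\overline W$ by at most $\sum_{i\in T_k}p(i)x_{ij}$. This sum is at most $\delta B_k\le\delta B_j$, and its expectations over all $k<j$ add up to at most $B_j$. Hence ${\rm Var}\,\overline W\le\delta B_j^2$. By the law of total variance,
$$E_S{\rm Var}_Z\,W(S)\le B_j\Delta_j+\delta B_j^2.$$
Put $V(S)={\rm Var}_ZW(S)+\delta B_j^2$. The Cauchy–Schwarz inequality gives
$$\sum_jE_{S\sim y_j}\sqrt{V(S)}\le\sum_j\sqrt{B_j(\Delta_j+2\delta B_j)}=O(\delta^{1/4})\nu.\tag{10}$$

For two items $i,i'$ we have $\Pr[i,i'\in Z]\ge\prod_{k<j}(1-x_{ik}-x_{i'k})$. So the covariance of the events $i\in Z$ and $i'\in Z$ is at least $-\sum_kx_{ik}x_{i'k}\ge-\delta$. Expanding the variance of $W(S)=W(A)+W(S\setminus A)$ now shows that
$${\rm Var}_ZW(A)\le V(S)\qquad\text{for all }A\subseteq S.\tag{11}$$

*The exchange.* Call item $i$ *fresh* for bin $j$ if $\sum_{k<j}x_{ik}<\eta$. An item has total mass at most $\eta+\delta\le2\eta$ on the bins for which it is fresh. Therefore
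$$\sum_j\ \sum_{i\text{ fresh for }j}p(i)x_{ij}\le4\eta\nu.\tag{12}$$
If $i\in S$ is not fresh, then $\Pr[i\notin Z]\ge\eta/2$ and $\Pr[i\in Z]\ge1/4$. Applying (11) to $A=\{i\}$ gives
$$w_i\le\sqrt{8V(S)/\eta}.\tag{13}$$

**Rule 2** is as follows.

1. Draw $S\sim y_j$. Select at most one color $a$, giving each color of $C(S,j)$ probability $1/K$.
2. If a color $a$ was selected, draw $S'\sim y_j$ conditioned on $a\in C(S',j)$. Let $A$ consist of the items of $S'\setminus S$ that have color $a$ and are not fresh. If no color was selected, let $A=\emptyset$.
3. Start with $S\cap Z$. Independently, with probability $\eta$, discard all its fresh items. Let $\rho$ be the fraction of the capacity that is now unused.
4. Add the items of $A\cap Z$ in non-increasing order of $w_i/\ell(i,j)$, stopping at the first item that does not fit.

The resulting set fits in the bin and uses only colors of $C(S,j)$. Any given pair $(S',j)$ is drawn in Step 2 with probability $y_{(S',j)}|C(S',j)|/K\le y_{(S',j)}$. So this is a rule, with $Y_j=S\cup A$.

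The probability that $a(i)$ is selected and $i\in S'\setminus S$ equals $x_{ij}(1-x_{ij}/q_{j,a(i)})/K$. Together with (12), this gives
$$\sum_jE\,p(A)\ge D'/K-4\eta\nu.$$

Condition on Steps 1 and 2, and suppose a color was selected. Each item of $S$ is absent after Step 3 with probability at least $\eta/2$, so $E\rho\ge\eta/2$. The set $A$ fits in an empty bin, so Step 4 increases $W$ by at least $\rho W(A)-\max_{i\in A}w_i$. Since $0\le\rho\le1$, (11) gives ${\rm Cov}(\rho,W(A))\ge-\sqrt{V(S')}$. Using also (13), the expected increase in Step 4 is at least
$$\frac\eta8\,p(A)-\big(1+\sqrt{8/\eta}\big)\sqrt{V(S')}.$$

By (12), the discarding in Step 3 costs at most $4\eta^2\nu$ over all bins. Hence, by (10), the gain of Rule 2 is at least
$$\frac\eta8\Big(\frac{D'}K-4\eta\nu\Big)-4\eta^2\nu-O(\delta^{1/4}\eta^{-1/2})\nu.$$
Run Rule 2 with $\theta=\sqrt\delta$. By (9), its gain is at most $O(\sqrt\delta)\nu$. It follows that
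$$D'=O\big(K(\eta+\delta^{1/4}\eta^{-3/2})\big)\nu=O(K\eta)\nu.$$
Since $\eta=\lambda^{1/40}$ and $D\le D'+O(\delta)\nu$, the proof is complete. $\square$

### 4.3 Combining the two roundings

**Proof of Theorem 4.1:** Run the rounding of Proposition 4.5 with $\lambda=1/\sqrt m$. Run the rounding of Proposition 4.3 with a parameter at most $\min\{1/6,\varepsilon/7\}$. Return the better assignment.

If the first rounding has expected profit above $(1-1/e+1/\sqrt m)\nu$, we are done. Otherwise $D=O(Km^{-1/80})\nu$. Multiplying the bound of Proposition 4.3 by $p(i)$ and summing over the items then gives the theorem for large $m$. $\square$

**Corollary 4.6** *For every fixed $K$, GAP with color constraints and $m$ bins has integrality gap $1-1/e+(1+o(1))/(e\sqrt m)$, also when profits depend on the bins.*

**Proof:** By Theorem 3.1, only the lower bound on opt remains to be shown. Let $y$ have value $\nu$. We may assume ${\rm opt}\le(1-1/e+1/\sqrt m)\nu$.

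For $t>0$, say that the *layer* $(i,t)$ belongs to $(S,j)$ if $i\in S$ and $p(i,j)\ge t$. Give this layer the color of $i$. If each item goes to the most profitable bin that chose it, the profit equals the total measure of the covered layers. Likewise $\nu=\sum_i\int x_{(i,t)}\,dt$. The proofs of Lemma 4.2 and Proposition 4.3 apply to each layer without change. So it suffices to show that the integrated defect of the layers is $o(\nu)$.

Put $\mu=m^{-1/4}$. Let $p(i)$ be the largest $t$ with $x_{(i,t)}\ge1-\mu$, or 0 if there is none. By Lemma 4.2, the layers with $t>p(i)$ carry value $O(\mu)\nu$. Forbid $i$ in the bins with $p(i,j)<p(i)$, deleting it from their sets, and give it profit $p(i)$ in the other bins. Each layer with $t\le p(i)$ loses mass at most $\mu$ out of at least $1-\mu$.

The result is a fixed-profit instance whose optimum is no larger. The value and the defect of the solution have changed by $O(\mu)\nu$. Proposition 4.5 with $\lambda=O(\mu)$ shows that the defect is $o(\nu)$. $\square$

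## 5 The MKAR Problem with Two Sizes

This section concerns MKAR without colors. The class considered here contains the APX-hard instances of [4].

**Theorem 5.1** *For every integer $b\ge2$, MKAR with $\ell(i)\in\{1,b\}$ has integrality gap exactly $4/5$. Any solution to (1) of value $\nu$ can be rounded in randomized polynomial time to expected profit at least $4\nu/5$.*

### 5.1 The example

Take two bins of capacities $b$ and 1, one item of size $b$, and two items of size 1. All profits are 1, and there are no assignment restrictions. Clearly ${\rm opt}=2$.

Let the first bin take the large item with weight $1/2$, and both small items with weight $1/2$. Let the second bin take each small item with weight $1/2$. This solution has value $5/2$.

### 5.2 A $4/5$ rounding

We scale down the large items and round them as a matching. The scaling follows [2]. Rounding large items through a matching was used for budgeted allocation in [10]. The following inequality accounts for the capacities available to the small items.

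**Lemma 5.2** *Let $q_j,\alpha_j\in[0,1]$ and $x=\sum_j\alpha_jq_j\le1$. Let $X_j$ be independent 0-1 variables with $EX_j=(1+4q_j)/5$. Then $E\min\{1,\sum_j\alpha_jX_j\}\ge4x/5$.*

**Proof:** The expectation is concave in $\alpha$. For fixed $q$ and $x$ we may therefore take $\alpha$ to be a vertex of its feasible polytope, so that at most one $\alpha_j$ is fractional.

Let $F=\{j:\alpha_j=1\}$, $s=\sum_{j\in F}q_j$ and $u=\prod_{j\in F}\frac45(1-q_j)$. Since $EX_j\ge q_j$, the expectation is at least $1-u+u(x-s)$. If $F$ is empty, this equals $x$. Otherwise $u\le4/5$, and we claim that $us\le1/5$:

- If $|F|=1$, then $us=\frac45s(1-s)\le\frac15$.
- If $|F|=2$, then $us\le\frac{16}{25}s(1-s/2)^2\le\frac{16}{25}\cdot\frac8{27}<\frac15$.
- If $|F|\ge3$, then $us\le\frac{64}{125}se^{-s}\le\frac{64}{125e}<\frac15$.

The required inequality $1-u+u(x-s)\ge4x/5$ is linear in $x\in[s,1]$, so we check the endpoints. At $x=1$ it says $us\le1/5$. At $x=s$ it says $u\le1-4s/5$. For $s\le1/4$ this follows from $u\le4/5$. For $s\ge1/4$ it follows from $u\le1/(5s)$ and $(4s-1)(1-s)\ge0$. $\square$

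**Proof of Theorem 5.1:** We may assume that all capacities are integers of size at most $b|I|$. Replace a bin of capacity $tb+r$, where $0\le r<b$, by $t$ bins of capacity $b$ and, if $r>0$, one bin of capacity $r$. All of them keep the same allowed items. A set fits in the old bin exactly when it can be split among the new ones. So opt is unchanged, and $y$ splits into a solution of the same value. Now a large item fills any bin that holds it.

Let $q_j$ be the probability that $S\sim y_j$ contains no large item. For a small item $i$ put $\alpha_{ij}=x_{ij}/q_j$, or 0 if $q_j=0$. Then $\alpha_{ij}\le1$ and $\sum_i\alpha_{ij}\le c(j)$. By integrality of the transportation polytope, small items can be packed in any set $O$ of empty bins with profit at least
$$f(O)=\sum_{i\text{ small}}p(i)\min\Big\{1,\sum_{j\in O}\alpha_{ij}\Big\}.$$
Such a packing is found by a maximum cost flow computation.

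Let $z$ be a fractional matching between large items and bins. Define $\Phi(z)$ as the profit of $z$ plus $Ef(O)$, where $O$ contains each bin $j$ independently with probability $1-\sum_iz_{ij}$. Start with $z_{ij}=\frac45x_{ij}$. Then $\Pr[j\in O]=(1+4q_j)/5$, and Lemma 5.2 gives $\Phi(z)\ge4\nu/5$.

We apply pipage rounding [3, 6]. Take a cycle of fractional edges, or a maximal path of them if there is no cycle. Add $+t$ and $-t$ to its edges alternately. An endpoint of such a path has no other positive edge, so $z$ remains a fractional matching as long as its entries stay in $[0,1]$.

Only the endpoints of a path change their degree. If both endpoints are bins, the path has even length and their degrees change in opposite directions. Since $f$ is submodular, the coefficient of $t^2$ in $\Phi$ is then non-negative. In all other cases $\Phi$ is linear in $t$.

Choose one of the two extreme values of $t$ at random, with $Et=0$. An edge becomes integral, and the expectation of $\Phi$ does not decrease. After polynomially many steps $z$ is a matching. Packing small items in the unmatched bins gives total profit at least $\Phi(z)$. Together with Section 5.1, this proves the theorem. $\square$

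**Remark:** The theorem fails for three sizes, even if they divide one another and there are no assignment restrictions. Take bins of capacities 1, 3 and 6. Take three items of size 1 and profit 1, and two items of sizes 3 and 6 with profit 2 each.

Without the largest item the profit is at most 5. With it, the two smaller bins earn at most 3. Hence ${\rm opt}=5$.

Let each of the two larger bins take the item that fills it with weight $2/3$, and all smaller items with weight $1/3$. Let the smallest bin take each unit item with weight $1/3$. This solution has value $19/3$, so ${\rm opt}/{\rm lp}\le15/19<4/5$.

## 6 Conclusions

For a constant number of colors per bin, the term $1/(32m^2)$ in the analysis of [4] can be raised to $(1-o(1))/(e\sqrt m)$, and no rounding of (1) can raise it further. For MKAR with two sizes, one dividing the other, the corresponding limit is $4/5$.

Our examples bound guarantees measured against (1), and do not exclude better guarantees from other relaxations. One open problem is whether a polynomial-time algorithm for MKARCC can exceed $1-1/e$ by $\omega(1/\sqrt m)$. Another is to find the integrality gap of MKAR with two sizes that do not divide each other, and with arbitrary sizes.
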